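# Agnostic Multiaccuracy: A Sample Complexity Theory for Every Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

One dimension governs both realizable and agnostic PAC learning. Multiaccuracy behaves differently. Hu and Peale (2023) characterized its realizable version, for a source class $S$ and a distinguisher class $B$, by the mutual fat-shattering dimension. In the agnostic version the labels are arbitrary, and the error must be at most $\alpha$ times the best error in $S$, plus $\varepsilon$. This version has had no distribution-free characterization. It can be much harder than the realizable one, and deleting distinguishers can make it harder still.

For every $S$, $B$ and $\alpha\ge1$, we characterize the sample size needed to handle $B$ and all weaker distinguisher classes. This is the most that a monotone dimension can capture. There is a sharp threshold at $\alpha^*=3-2/(k+1)$, where $k$ is the *mutual rank* of the two classes. Below it, the sample size is governed by the fat-shattering dimension of $B$. At and above it, the sample size is governed by the largest set that $B$ shatters and on which two members of $S$ disagree. Both the upper and the lower bounds are linear in the relevant dimension.

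We also determine the fixed classes $B$ for which realizable multiaccuracy always yields agnostic multiaccuracy with a constant factor.

## 1 Introduction

Multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2019) evaluates a model $f:X\to[-1,1]$ against a class $B$ of distinguishers:
$$\mathsf{err}_B(f):=\sup_{b\in B}\big|\mathbb E_{(x,y)\sim\mu}[(f(x)-y)\,b(x)]\big|.$$
Hu, Peale and Reingold (2022) studied PAC learning with this error, under the name no-access outcome indistinguishability. In their *realizable* setting, $\mathbb E[y\mid x]$ belongs to a known source class $S$. Their *agnostic* setting drops this assumption and asks the learner to compete with $S$. Allowing an approximation factor $\alpha\ge1$, the goal is
$$\mathsf{err}_B(f)\le\alpha\inf_{s\in S}\mathsf{err}_B(s)+\varepsilon.\tag{1}$$

Hu and Peale (2023) solved the distribution-free realizable problem by measuring what two classes can do *on a common set of points*. Their learners need few samples even when both classes are arbitrarily complex. These guarantees require $S$ to be correctly specified. Hu and Peale set the agnostic problem aside, pointing to its non-monotone dependence on $B$. We ask how much of the saving survives misspecification, and at what approximation factor.

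### 1.1 Sample Complexity of Agnostic Multiaccuracy

Let $X=\mathbb N$ and let $S$ consist of the constants $1$ and $-1$. If $B=[-1,1]^X$, their errors are $1\mp\mathbb E[y]$, so estimating one mean achieves $\alpha=1$.

Now keep only the distinguishers supported on at most $m$ points. Put half of the mass on a random $m$-point set labeled $\sigma$, and spread the rest over a much larger set labeled $-\sigma$. The constant $\sigma$ has almost no error. Yet the data reveal nothing about $\sigma$ until a point repeats. No constant factor is then achievable with $o(\sqrt m)$ samples, although $S$ has two elements. (Section 4 makes this argument rigorous.)

Shattering dimensions are monotone in $B$, so none of them can track this behavior class by class. The most they can describe is the *least monotone upper bound* on the sample complexity. This is the number of samples that suffices for $B$ and for every weaker class, which is also the number needed when data are collected before the distinguishers are chosen.

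To determine it, we use a variant of the mutual dimension of Hu and Peale, which can be stated in terms resembling their partial hypotheses. They define a hypothesis only where a source and a benchmark agree. We define a distinguisher only where *two sources disagree*. We call the fat-shattering dimension of the resulting partial class the *disagreement dimension*.

### 1.2 Our Contributions

**A characterization for every factor.** The mutual rank $k$ is the largest size of a set on which both $S-S$ and $B$ span all functions. Theorem 3.1 establishes the last two rows of the following table.

| Setting | Governing dimension |
|---|---|
| Realizable (Hu and Peale, 2023) | mutual fat-shattering dimension |
| Agnostic, $\alpha\ge3-2/(k+1)$ | disagreement dimension |
| Agnostic, $1\le\alpha<3-2/(k+1)$ | fat-shattering dimension of $B$ |

**A learner with the optimal factor.** With disagreement dimension $d$, we attain the threshold factor using $\tilde O((d+1)/\varepsilon^5)$ samples (Theorem 3.2). Both classes may have infinite fat-shattering dimension. To our knowledge, earlier general distribution-free bounds for (1) required $B$ itself to have finite dimension.

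**Linear lower bounds.** Theorems 3.3 and 3.4 show that the dependence on each dimension is optimal. They apply to improper learners and use only binary labels.

**A fixed distinguisher class.** Theorem 4.1 treats $B$ without weakening it. Realizable learners convert to constant-factor agnostic learners, uniformly in $S$, exactly when sampling inflates the seminorm of $B$ by at most a constant factor, up to a small additive error.

We do not characterize the non-monotone sample complexity of each individual pair $(S,B)$. As in the realizable bounds of Hu and Peale, our upper and lower bounds also use different scales, and we do not optimize the power of $\varepsilon$.

### 1.3 Related Work

The closest works are Hu, Peale and Reingold (2022) and Hu and Peale (2023). The former proves the non-monotonicity and the separation from the realizable setting, and obtains a factor $3$ when the marginal is known. Noarov and Roth (2026) give optimal rates for outcome indistinguishability in terms of the test family alone. Casacuberta et al. (2026) relate multiaccuracy for one class to agnostic *classification*, a different task from (1).

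Approximation factors are well studied in density estimation. The minimum distance estimate of Yatracos (1985) gives $3$, and improper learners achieve $2$ (Bousquet, Kane and Moran, 2019). Mixtures of $m$ candidates achieve $3-2/m$ (Aamand et al., 2025). In our problem the metric depends on the unknown marginal, and this forces factors approaching $3$ even on improper learners. The geometric constant in our threshold is due to Bohnenblust (1938) and Grünbaum (1959).

Our leave-one-out step follows the approach to partial classes of Alon et al. (2022), which builds on Haussler, Littlestone and Warmuth (1994). Section 4 uses the non-uniform covers of Hopkins et al. (2022), and a hidden-sample argument like that of Gollakota, Klivans and Kothari (2023).

### 1.4 Paper Organization

Section 2 gives definitions and standard facts. Section 3 proves the characterization. Section 4 treats a fixed distinguisher class.

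## 2 Preliminaries

The classes $S,B\subseteq[-1,1]^X$ are nonempty, and all distributions have countable support. Let $\mathsf{aco}(B)$ be the convex hull of $B\cup-B$. A *weakening* of $B$ is a nonempty $B'\subseteq\mathsf{aco}(B)$. Every weakening satisfies $\mathsf{err}_{B'}\le\mathsf{err}_B$. Writing $\|u\|_B:=\sup_{b\in B}|\mathbb E[u(x)b(x)]|$, we have
$$\mathsf{err}_B(f)\le\mathsf{err}_B(g)+\|f-g\|_B,\qquad\|f-g\|_B\le\mathsf{err}_B(f)+\mathsf{err}_B(g).\tag{2}$$
Empirical averages are written $\hat{\mathbb E}$, and $O(\cdot)$ hides absolute constants.

### 2.1 The Learning Task

**Definition 2.1 (Agnostic multiaccuracy).** Let $\#\mathsf{AgnMA}(S,B,\alpha,\varepsilon,\delta)$ be the least $n$ for which some randomized learner does the following. For every distribution $\mu$ over $X\times[-1,1]$, given $n$ i.i.d. examples, it outputs $f:X\to[-1,1]$ satisfying (1) with probability at least $1-\delta$. Its least monotone upper bound is
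$$\#\mathsf{AgnMA}^*(S,B,\alpha,\varepsilon,\delta):=\sup_{\text{weakenings }B'\text{ of }B}\#\mathsf{AgnMA}(S,B',\alpha,\varepsilon,\delta).$$

The realizable sample complexity $\#\mathsf{MA}(S,B,\varepsilon,\delta)$ is defined like $\#\mathsf{AgnMA}$, but only for distributions with $\mathbb E[y\mid x]=s(x)$ for some $s\in S$.

### 2.2 Dimensions for Two Classes

A finite set $T$ is *$\eta$-shattered* by $B$ if there is $r:T\to\mathbb R$ such that every $\xi\in\{\pm1\}^T$ has a witness $b\in B$ with $\xi(x)(b(x)-r(x))>\eta$ on $T$. The supremum of $|T|$ is $\mathsf{fat}_\eta(B)$. The mutual dimension $\mathsf{fat}_\eta(S,B)$ is the supremum over sets $\eta$-shattered by both classes. Hu and Peale (2023, Section 5) prove that $\#\mathsf{MA}(S,B,\varepsilon,\delta)$ is finite for all $\varepsilon,\delta>0$ if and only if $\mathsf{fat}_\eta(S,B)$ is finite for all $\eta>0$.

**Definition 2.2 (Disagreement dimension).** For $s,s'\in S$, let $\Delta_\eta(s,s'):=\{x:|s(x)-s'(x)|>2\eta\}$. Define $\mathsf{dis}_\eta(S,B)$ as the supremum of $|T|$ over sets $T$ that are $\eta$-shattered by $B$ and contained in some $\Delta_\eta(s,s')$.

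The witnesses for the two constant sign patterns show that
$$\mathsf{fat}_\eta(S,B)\le\mathsf{dis}_\eta(S,B)\le\mathsf{fat}_\eta(B).$$

**Definition 2.3 (Mutual rank).** A finite $A\subseteq X$ is *mutually spanned* if the restrictions to $A$ of $\mathrm{span}(S-S)$ and of $\mathrm{span}(B)$ both equal $\mathbb R^A$. Let $\mathsf{rank}(S,B)$ be the supremum of $|A|$, and set
$$\alpha^*(S,B):=3-\frac2{\mathsf{rank}(S,B)+1},$$
with $\alpha^*=3$ when the rank is infinite.

### 2.3 Standard Facts

Let $\mathsf{Rad}_n(F):=\mathbb E\sup_{f\in F}|\frac1n\sum_i\sigma_if(x_i)|$, with i.i.d. points and independent uniform signs. It is unchanged by taking $\mathsf{aco}$. It does not increase under multiplication by a fixed function bounded by $1$, and it at most doubles under taking absolute values.

**Fact 2.1.** There is an absolute $c_0\in(0,1)$ with the following property. For $F\subseteq[-1,1]^X$, $t\in(0,1)$ and any distribution $\nu$, the class $F$ has an $L_2(\nu)$ cover of radius $t$ and size $\exp(O(\mathsf{fat}_{c_0t}(F)\log(2/t)))$ (Mendelson and Vershynin, 2003). Hence its Rademacher average on any $n$ points is at most $2t$, once $n$ exceeds a large constant times $(\mathsf{fat}_{c_0t}(F)+1)\log(2/t)/t^2$.

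**Fact 2.2.** If $F$ is bounded by $2$, then with probability $1-\delta$,
$$\sup_{f\in F}|(\mathbb E-\hat{\mathbb E})f|\le2\,\mathsf{Rad}_n(F)+O\big(\sqrt{\log(2/\delta)/n}\big).$$

## 3 Sample Complexity of Agnostic Multiaccuracy

**Theorem 3.1.** Let $\alpha\ge1$. The quantity $\#\mathsf{AgnMA}^*(S,B,\alpha,\varepsilon,\delta)$ is finite for all $\varepsilon,\delta\in(0,1/2)$ if and only if

- $\mathsf{dis}_\eta(S,B)<\infty$ for every $\eta>0$, in the case $\alpha\ge\alpha^*(S,B)$;
- $\mathsf{fat}_\eta(B)<\infty$ for every $\eta>0$, in the case $\alpha<\alpha^*(S,B)$.

The theorem follows from three quantitative bounds.

**Theorem 3.2.** For $\varepsilon,\delta\in(0,1/2)$, let $\ell:=\log(1/(\varepsilon\delta))$. There is an absolute $c>0$ such that
$$\#\mathsf{AgnMA}^*(S,B,\alpha^*(S,B),\varepsilon,\delta)=O\big((\mathsf{dis}_{c\varepsilon}(S,B)+1)\,\ell^2/\varepsilon^5\big),\tag{3}$$
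$$\#\mathsf{AgnMA}^*(S,B,1,\varepsilon,\delta)=O\big((\mathsf{fat}_{c\varepsilon}(B)+1)\,\ell^2/\varepsilon^4\big).\tag{4}$$

Bounds of the form (4) are known (Hu, Peale and Reingold, 2022). We include one for completeness.

**Theorem 3.3.** For $\alpha\ge1$ and $\eta\in(0,1)$, there is $c=c(\alpha,\eta)>0$ such that
$$\#\mathsf{AgnMA}^*(S,B,\alpha,\eta^2/4,1/4)\ge c\cdot\mathsf{dis}_\eta(S,B)-1.$$

**Theorem 3.4.** Let $A$ be mutually spanned, $m:=|A|+1$, $1\le\alpha<3-2/m$, and $\eta\in(0,1)$. There are $c,\varepsilon>0$, depending only on $\alpha$, $\eta$ and the restrictions of $S$ and $B$ to $A$, such that
$$\#\mathsf{AgnMA}^*(S,B,\alpha,\varepsilon,1/(4m))\ge c\cdot\mathsf{fat}_\eta(B)-1.$$

*Proof of Theorem 3.1.* For $\alpha\ge\alpha^*$, use (3) and Theorem 3.3. For $\alpha<\alpha^*$, some mutually spanned $A$ has $\alpha<3-2/(|A|+1)$, so (4) and Theorem 3.4 apply. ∎

### 3.1 Upper Bound

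The learner first finds a region that contains almost all the variation of $S$, and on which $B$ has uniform convergence. No fixed region can serve in general. Let $S$ and $B$ be the indicators of the cliques and of the independent sets of the countable random graph. The disagreement dimension is at most $2$, but every partition of the vertices into two parts leaves a part on which both classes have infinite VC dimension. We therefore learn the region, deciding membership by a leave-one-out rule.

Fix $s_0\in S$, and set
$$\eta:=c_0\varepsilon,\qquad d:=\mathsf{dis}_\eta(S,B),\qquad n:=\lceil C(d+1)\ell/\varepsilon^3\rceil$$
for a large constant $C$. Each procedure below uses fresh data. It suffices to obtain additive error $O(\varepsilon)$ and failure probability $O(\delta)$, and then rescale.

**Lemma 3.5.** From $O(n\ell/\varepsilon^2)$ unlabeled points, one can find $L\subseteq X$ such that, with probability $1-\delta$:

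1. $\mathbb E[|s-s_0|\mathbf 1_{X\setminus L}]=O(\varepsilon)$ for all $s\in S$;
2. $\mathsf{Rad}_n(\mathbf 1_LB)=O(\varepsilon)$.

**Lemma 3.6.** Let $n'\ge\ell/\varepsilon^2$, suppose $\mathsf{Rad}_{n'}(\mathbf 1_LB)=O(\varepsilon)$, and let $B'$ be a weakening of $B$. From $n'$ points, one can find $B_0\subseteq B'$ with $\log|B_0|=O(n'\ell)$ such that, with probability $1-\delta$, every $u:X\to[-2,2]$ satisfies
$$\|u\|_{B'}\le\|u\|_{B_0}+2\,\mathbb E[|u|\mathbf 1_{X\setminus L}]+O(\varepsilon).\tag{5}$$

**Lemma 3.7.** Let $F_L$ be the set of models that equal $s_0$ outside $L$, and let $B_0$ be finite. From $O(\log(|B_0|/\delta)/\varepsilon^2)$ examples, one can find $f\in F_L$ such that, with probability $1-\delta$,
$$\mathsf{err}_{B_0}(f)\le\inf_{g\in F_L}\mathsf{err}_{B_0}(g)+\varepsilon.$$

These three lemmas give the factor $3$. Two more give the improvement for finite rank.

**Lemma 3.8.** Suppose $k:=\mathsf{rank}(S,B)<\infty$. There are $X_2\subseteq X$ and $Q\subseteq[-1,1]^X$ such that:

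1. $\mathbf 1_{X_2}B$ and $Q$ have fat-shattering dimension at most $k$ at every scale;
2. each $q\in Q$ agrees with a member of $S$ outside $X_2$;
3. for every distribution and every $s\in S$, some $q\in Q$ has $\|q-s\|_B\le\varepsilon$;
4. for every distribution and every finite $B_0\subseteq\mathsf{aco}(B)$, the vectors $(\mathbb E[(q-y)b])_{b\in B_0}$, for $q\in Q$, lie in an affine space of dimension at most $k$.

**Lemma 3.9.** Let $Z$ be a nonempty bounded subset of a normed space, lying in an affine space of dimension at most $k$. Some $v$ in the closed convex hull of $Z$ satisfies $\|v-z\|\le\frac{2k}{k+1}\|z\|$ for all $z\in Z$.

We derive the theorem first and return to the lemmas afterwards.

*Proof of Theorem 3.2.* Fix a weakening $B'$, let $k:=\mathsf{rank}(S,B)$, and obtain $L$ from Lemma 3.5. Let $s\in S$ be arbitrary.

*Case $k>1/\varepsilon$.* Obtain $B_0$ from Lemma 3.6 with $n'=n$, and $f$ from Lemma 3.7. Let $\tilde s\in F_L$ equal $s$ on $L$. By Lemma 3.5, $\mathsf{err}_{B'}(\tilde s)\le\mathsf{err}_{B'}(s)+O(\varepsilon)$. Since $f-\tilde s$ vanishes outside $L$, inequalities (2) and (5) give
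$$\mathsf{err}_{B'}(f)\le\mathsf{err}_{B'}(\tilde s)+\mathsf{err}_{B_0}(f)+\mathsf{err}_{B_0}(\tilde s)+O(\varepsilon)\le3\,\mathsf{err}_{B'}(s)+O(\varepsilon).$$
Errors are at most $2$ and $3-\alpha^*\le2\varepsilon$, so $3$ may be replaced by $\alpha^*$.

*Case $k\le1/\varepsilon$.* Take $X_2$ and $Q$ from Lemma 3.8. Fact 2.1 gives $\mathsf{Rad}_n(\mathbf 1_{X_2}B)=O(\varepsilon)$, so we may obtain $B_0$ from Lemma 3.6 for the region $L\cup X_2$.

Draw $O(n\ell/\varepsilon^2)$ more examples, and define
$$\Phi(g):=(\hat{\mathbb E}[(g-y)b])_{b\in B_0}.$$
Apply Facts 2.1 and 2.2 for each $b\in B_0$, and take a union bound. With probability $1-\delta$, every coordinate of $\Phi(g)$ is within $O(\varepsilon)$ of its population value for all $g\in Q$, and hence for all $g\in\mathrm{conv}(Q)$.

Apply Lemma 3.8(4) to the empirical distribution, and then Lemma 3.9 to $\Phi(Q)$. The learner can thus choose $f\in\mathrm{conv}(Q)$ with
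$$\|\Phi(f)-\Phi(q)\|_\infty\le\tfrac{2k}{k+1}\|\Phi(q)\|_\infty+\varepsilon\qquad\text{for all }q\in Q.$$

Take $q\in Q$ with $\|q-s\|_B\le\varepsilon$. By Lemmas 3.8(2) and 3.5(1), the integral of $|f-q|$ outside $L\cup X_2$ is $O(\varepsilon)$. Therefore (5) gives
$$\|f-q\|_{B'}\le\|f-q\|_{B_0}+O(\varepsilon)\le\tfrac{2k}{k+1}\,\mathsf{err}_{B'}(q)+O(\varepsilon).$$
By (2), $\mathsf{err}_{B'}(f)\le\alpha^*\,\mathsf{err}_{B'}(s)+O(\varepsilon)$.

Both cases use $O(n\ell/\varepsilon^2)$ examples, which proves (3).

For (4), apply Lemmas 3.6 and 3.7 with $L=X$ and $n'=O((\mathsf{fat}_\eta(B)+1)\ell/\varepsilon^2)$. The function $p(x):=\mathbb E[y\mid x]$ lies in $F_X$ and has error zero. Applying (5) to $f-p$ gives $\mathsf{err}_{B'}(f)=O(\varepsilon)$. ∎

*Proof of Lemma 3.5.* Put $J:=\lceil1/\varepsilon\rceil$, $K:=\lceil1/\varepsilon^2\rceil$, $M:=Kn$, and $\Delta_s:=\Delta_\eta(s,s_0)$.

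Given $M$ points, choose $J$ sets of the form $\Delta_s$ greedily, each covering as many uncovered entries as possible. Break ties by a fixed well-ordering of $S$. Their union $\mathsf{Cov}(x_1,\dots,x_M)$ does not depend on the order of the points, and has two properties.

- Every $\Delta_s$ contains at most $M/J$ uncovered entries. Otherwise each of the $J$ steps would have covered more than $M/J$ new entries.
- We have $\mathsf{fat}_\eta(\mathbf 1_{\mathsf{Cov}}B)\le Jd$, since a shattered set meets each chosen $\Delta_s$ in at most $d$ points.

With $x_2,\dots,x_M$ drawn i.i.d., define
$$w(x):=\Pr[x\in\mathsf{Cov}(x,x_2,\dots,x_M)].$$
The first property and exchangeability give
$$\mathbb E[\mathbf 1_{\Delta_s}(1-w)]\le1/J\le\varepsilon\qquad\text{for every }s\in S.\tag{6}$$

We next bound $\mathsf{Rad}_n(wB)$. For $i\le n$, let $I_i$ indicate the event $x_i\in\mathsf{Cov}(x_1,\dots,x_M)$, and let $W_i:=\mathbb E[I_i\mid x_1,\dots,x_n]$. Choose $K$ disjoint blocks of size $n-1$ among $x_2,\dots,x_M$, the first being $x_2,\dots,x_n$. Put
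$$Y_j:=\mathbb E[I_1\mid x_1,\text{ block }j]-w(x_1).$$
Given $x_1$, the $Y_j$ are i.i.d. with mean zero. Also $\mathbb E[(I_1-w(x_1))Y_j]=\mathbb E[Y_j^2]$. Hence
$$0\le\mathbb E\Big[\Big(I_1-w(x_1)-\sum_jY_j\Big)^2\Big]\le1-K\,\mathbb E[Y_1^2].$$
By symmetry, $\mathbb E|W_i-w(x_i)|\le\varepsilon$ for each $i$. Jensen's inequality now gives
$$\mathsf{Rad}_n(wB)\le\varepsilon+\mathbb E\sup_{b\in B}\Big|\frac1n\sum_{i\le n}\sigma_iI_i\,b(x_i)\Big|\le3\varepsilon.\tag{7}$$
The last step applies Fact 2.1 to $\mathbf 1_{\mathsf{Cov}}B$, conditionally on all $M$ points.

The learner draws $R:=\lceil8\ell\rceil$ independent pools of $M-1$ points. It puts $x$ in $L$ when $x\in\mathsf{Cov}(x,\text{pool})$ for at least half of the pools. Let
$$E:=\{x\in L:w(x)\le1/4\}\cup\{x\notin L:w(x)\ge3/4\}.$$
By Hoeffding's inequality, each $x$ lies in $E$ with probability at most $e^{-R/8}\le\varepsilon\delta$. By Markov's inequality, $E$ has mass at most $\varepsilon$ with probability $1-\delta$.

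On this event, (6) shows that every $\Delta_s\setminus L$ has mass at most $5\varepsilon$. Outside $\Delta_s$ we have $|s-s_0|\le2\varepsilon$, which proves part 1. Finally, $\mathbf 1_{L\setminus E}\le4w$, so (7) gives $\mathsf{Rad}_n(\mathbf 1_LB)\le13\varepsilon$. ∎

*Proof of Lemma 3.6.* Divide $[-1,1]^{n'}$ into cells of side at most $\varepsilon$. For each cell containing the sample values of some member of $B'$, put one such member in $B_0$. This gives the size bound.

The class $\{\mathbf 1_L|b-b'|:b,b'\in B'\}$ has Rademacher complexity $O(\varepsilon)$. By Fact 2.2, with probability $1-\delta$, every $b\in B'$ and its representative $b_0$ satisfy $\mathbb E[\mathbf 1_L|b-b_0|]=O(\varepsilon)$. Splitting $\mathbb E[u(b-b_0)]$ over $L$ and its complement gives (5). ∎

*Proof of Lemma 3.7.* Run Hedge (Freund and Schapire, 1997) over $B_0\cup-B_0$ for $\tau$ rounds. In round $t$, let $\bar b_t$ be its weighted average distinguisher. Let $f_t\in F_L$ equal $-\mathrm{sign}(\bar b_t)$ on $L$. Draw a fresh example, and give each $b$ the gain $b(x_t)(f_t(x_t)-y_t)$.

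By the regret bound and Azuma's inequality, with probability $1-\delta$, every $b\in B_0\cup-B_0$ satisfies
$$\frac1\tau\sum_t\mathbb E_\mu[b(f_t-y)]\le\frac1\tau\sum_t\mathbb E_\mu[\bar b_t(f_t-y)]+O\Big(\sqrt{\log(|B_0|/\delta)/\tau}\Big).$$
For any $g\in F_L$, we have $\bar b_tf_t\le\bar b_tg$ pointwise. Each term on the right is therefore at most $\mathsf{err}_{B_0}(g)$. Output the average of the $f_t$. ∎

*Proof of Lemma 3.8.* For $Y\subseteq X$, let $r_S(Y)$ and $r_B(Y)$ be the dimensions of $\mathrm{span}(S-S)$ and $\mathrm{span}(B)$ restricted to $Y$. These are matroid rank functions, and their common independent sets are the mutually spanned sets.

By the matroid intersection theorem (Edmonds, 1970), every finite $Y$ has a partition with $r_S(Y_1)+r_B(Y_2)\le k$. Ranks are determined by finite subsets. Compactness of $\{1,2\}^X$ therefore gives a partition of $X$ with
$$r_S(X_1)+r_B(X_2)\le k.$$
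Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. Let $Q$ consist of the functions equal to $s$ on $X_1$ and to $\pi\circ v$ on $X_2$, where $s\in S$ and $v\in\mathrm{span}(B)$. Part 2 is immediate.

An affine space of functions of dimension $r$ shatters at most $r$ points, and composing with $\pi$ creates no new shattered sets. Applying this on $X_1$ and $X_2$ gives part 1.

For part 3, let $H(t):=\int_0^t\pi$ and $\Psi(v):=\mathbb E[\mathbf 1_{X_2}(H(v)-sv)]$. Then $\Psi\ge-1/2$. Choose $v\in\mathrm{span}(B)$ within $\varepsilon^2/2$ of the infimum, and let $q$ correspond to $(s,v)$. Since $\pi$ is $1$-Lipschitz, all $b\in B$ and $t\in\mathbb R$ satisfy
$$\Psi(v-tb)\le\Psi(v)-t\,\mathbb E[(q-s)b]+t^2/2.$$
Taking $t=\mathbb E[(q-s)b]$ shows that $|t|\le\varepsilon$.

For part 4, consider the difference of two of the vectors. Its contribution from $X_1$ lies in a linear image of a space of dimension $r_S(X_1)$. Its contribution from $X_2$ is determined linearly by a functional on a space of dimension $r_B(X_2)$. ∎

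*Proof of Lemma 3.9.* The case $k=0$ is trivial, so let $m:=k+1\ge2$. By Helly's theorem for compact convex sets, it suffices to treat $m$ points $z_1,\dots,z_m$. Put $r_i:=\|z_i\|$. If some $r_i=0$, take $v=z_i$. Otherwise, a convex combination $v=\sum_j\lambda_jz_j$ satisfies
$$\|v-z_i\|/r_i\le\sum_{j\ne i}\lambda_j(1+r_j/r_i).$$
By the minimax theorem and continuity, it suffices to show that every positive probability vector $p$ has an index $j$ with
$$\sum_{i\ne j}p_i(1+r_j/r_i)\le2-2/m.$$
Let $a$ be the probability vector proportional to $(p_j/r_j)_j$. The left side equals $1+p_j(1/a_j-2)$. Suppose the inequality fails for every $j$. Then all $a_j<1/2$, so $m\ge3$, and
$$1=\sum_jp_j>\Big(1-\frac2m\Big)\sum_j\frac{a_j}{1-2a_j}\ge1,$$
where the last step is Jensen's inequality. This is a contradiction. ∎

### 3.2 Lower Bounds

The example in Section 1.1 stops working once points repeat. To obtain linear bounds, we draw the hidden sets from codes that a small sample cannot tell apart. We begin by showing that a weakening can realize any small pattern on a shattered set.

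**Claim 3.10.** Let $T_0$ be $\eta$-shattered by $B$, with $|T_0|=d$ and $\eta\in(0,1)$.

1. Every vector in $[-\eta,\eta]^{T_0}$ extends to a member of $\mathsf{aco}(B)$.
2. Suppose $A$ is finite and $B|_A$ spans $\mathbb R^A$. For large $d$, there is $T_1\subseteq T_0\setminus A$ with $|T_1|\ge d/4$ such that every vector in $[-c_1,c_1]^{A\cup T_1}$ extends to a member of $\mathsf{aco}(B)$. The constant $c_1>0$ and the required size of $d$ depend only on $\eta$ and $B|_A$.

*Proof.* For $q\in\mathbb R^{T_0}$, take half the difference of the witnesses for $\mathrm{sign}(q)$ and $-\mathrm{sign}(q)$. Its inner product with $q$ is at least $\eta\|q\|_1$. Only finitely many witnesses are used, so part 1 follows by separation.

For part 2, choose a finite $B_1\subseteq B$ and $\beta\in(0,1]$ with $[-\beta,\beta]^A\subseteq\mathsf{aco}(B_1)|_A$. Take one witness for each sign pattern on $T_0\setminus A$. Group the witnesses by their values on $A$, using cells of side at most $\eta\beta/4$. The number of cells does not depend on $d$. By the Sauer–Shelah lemma, for large $d$ the largest group $B_2$ still $\eta$-shatters a set $T_1$ of size at least $d/4$.

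Let $h(p,q)$ be the support function of $\mathsf{aco}(B_1\cup B_2)$ on $\mathbb R^A\times\mathbb R^{T_1}$. Using half-differences from $B_2$, and then members of $\mathsf{aco}(B_1)$, we get
$$h\ge\eta\|q\|_1-\tfrac{\eta\beta}4\|p\|_1,\qquad h\ge\beta\|p\|_1-\|q\|_1.$$
Adding $\eta/2$ times the second inequality to the first gives $h\ge\frac{\eta\beta}8(\|p\|_1+\|q\|_1)$. Separation completes the proof. ∎

**Claim 3.11.** For $m\ge1$ and $\zeta\in(0,1)$, there is $c\in(0,\zeta^4]$ with the following property. For every $N\ge1/c$, there are disjoint $U_0,\dots,U_m\subseteq\{\pm1\}^N$ such that:

1. any $\lfloor cN\rfloor+2$ coordinates of a uniform element of $U_i$ are independent uniform signs;
2. distinct $u,v\in\bigcup_iU_i$ satisfy $|\sum_ju_jv_j|\le\zeta N$.

*Proof.* Let $r:=\lceil\zeta^2N/8\rceil$, and let $G$ be a uniformly random $N\times(r+m)$ matrix over $\mathbb F_2$. For distinct $a_0,\dots,a_m\in\mathbb F_2^m$, put $U_i:=\{(-1)^{G(a,a_i)}:a\in\mathbb F_2^r\}$.

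By Hoeffding's inequality, all nonzero messages have bias at most $\zeta$, except with probability $2^{r+m+1}e^{-\zeta^2N/2}$. This gives disjointness and part 2.

Part 1 holds unless some nonempty set of at most $3cN$ rows sums to zero in the first $r$ columns. That has probability at most $2^{-r}\sum_{i\le3cN}\binom Ni$. For small enough $c$, the two failure probabilities sum to less than $1$. ∎

Both lower bounds use the following distribution. Index a set $T$ of $2N$ points by $(j,\pm)$, and extend each $u\in\{\pm1\}^N$ by $u(j,\pm):=\pm u_j$. Write $\langle g\rangle$ for the average of $g$ over $T$, so that $\langle u\rangle=0$.

Fix $a,a':T\to[-1,1]$, and define $\nu_{\theta,\theta'}$ for $\theta,\theta'\in\{\pm1\}^N$ as follows. With probability $1/2$, the point $x$ is uniform on $\{\theta=1\}$ and $y\in\{\pm1\}$ has mean $a(x)$. Otherwise $x$ is uniform on $\{\theta'=1\}$ and $y\in\{\pm1\}$ has mean $a'(x)$. Thus
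$$\mathbb E_{\nu_{\theta,\theta'}}[(f-y)b]=\tfrac12\langle(1+\theta)(f-a)b\rangle+\tfrac12\langle(1+\theta')(f-a')b\rangle.\tag{8}$$

**Lemma 3.12.** Draw $\theta\in U_i$ and $\theta'\in U_{i'}$ independently and uniformly. Draw at most $cN$ examples from $\nu_{\theta,\theta'}$, or from its even mixture with a fixed distribution outside $T$. The law of the sample does not depend on $(i,i')$. Moreover, if $g:T\to[-\Lambda,\Lambda]$ is computed from the sample and independent coins, then with probability $1-\zeta$,
$$|\langle\theta g\rangle|+|\langle\theta'g\rangle|+|\langle\theta\theta'g\rangle|\le6\Lambda\zeta.\tag{9}$$

*Proof.* The likelihood of a sample depends only on the pairs $(\theta_j,\theta'_j)$ at the indices that appear in it. Claim 3.11(1) therefore gives the first assertion. It also shows that, given the sample, the pairs at any two unseen indices are independent and uniform.

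In each average in (9), the seen indices contribute at most $\Lambda c$. The unseen indices contribute a term with mean zero and variance at most $\Lambda^2/N$. The left side of (9) thus has expectation at most $3\Lambda(c+\sqrt c)\le6\Lambda\zeta^2$. Apply Markov's inequality. ∎

*Proof of Theorem 3.3.* Put $\zeta:=1/(5(\alpha+1+12/\eta))$, and apply Claim 3.11 with $m=1$. Let $T\subseteq\Delta_\eta(s,s')$ be $\eta$-shattered by $B$, with $|T|=2N$ and $N\ge1/c$. We show that $cN$ examples do not suffice. The theorem then follows with the constant $c/4$.

Set $a:=s$, $a':=s'$ and $\rho:=(s-s')/2$, so $|\rho|>\eta$ on $T$. By Claim 3.10(1), there is a weakening $B'=\{b_u:u\in U_0\}$ with $b_u=\eta^2u/\rho$ on $T$. For a model $f$, write
$$g:=\frac{f-(s+s')/2}{\rho},\qquad|g|\le2/\eta.$$
Then (8) becomes
$$\eta^{-2}\,\mathbb E[(f-y)b_u]=\langle gu\rangle+\tfrac12\langle(\theta+\theta')gu\rangle+\tfrac12\langle(\theta'-\theta)u\rangle.\tag{10}$$

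First draw $\theta\in U_0$ and $\theta'\in U_1$. For $f=s$, the right side of (10) is $\langle\theta'u\rangle$, so $\mathsf{err}_{B'}(s)\le\eta^2\zeta$. Suppose the learner succeeds and (9) holds, which has probability at least $3/4-\zeta>1/2$. Taking $u=\theta$ in (10) gives
$$\tfrac12|\langle g\rangle-1|\le\alpha\zeta+\tfrac14+12\zeta/\eta+\zeta<\tfrac12.$$
Hence $\langle g\rangle>0$.

Now draw $\theta\in U_1$ and $\theta'\in U_0$. The same argument, with $s'$ and $u=\theta'$, gives $\langle g\rangle<0$ with probability greater than $1/2$. By Lemma 3.12, $g$ has the same law in both experiments, a contradiction. ∎

Below the threshold, we hide which of $m$ hypotheses is best. We use two kinds of distinguishers. One kind penalizes the learner for changing its predictions on the shattered set. The other penalizes it for giving too little weight to the best hypothesis.

*Proof of Theorem 3.4.* Choose $s_1,\dots,s_m\in S$ with affinely independent restrictions to $A$. Let $\lambda_1(f),\dots,\lambda_m(f)$ be the barycentric coordinates of $f|_A$, so that $\sum_i\lambda_i(f)=1$.

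Under $\nu_A$, let $x$ be uniform on $A$ and let $y\in\{\pm1\}$ have mean $\frac1m\sum_is_i(x)$. Since $\lambda_i$ is affine, there is $v_i\in\mathbb R^A$ such that, for all $f$,
$$\mathbb E_{\nu_A}[(f-y)v_i]=2\lambda_i(f)-2/m.$$

We will take $K$ large and then $\zeta\le\min\{\eta,1/(3K),1/(4m)\}$ small, depending only on $\alpha,m,\eta$.

*Choosing the points.* Start with an $\eta$-shattered set of size $d$. We may assume that $d$ is large, by decreasing the constant in the theorem. Obtain $T_1$ from Claim 3.10(2).

If some $\Delta_\zeta(s_i,s_1)$ contains at least $d/(8m)$ points of $T_1$, then Theorem 3.3 at scale $\zeta$ finishes the proof. Otherwise there is $T\subseteq T_1$, of size $2N\ge d/8-1$, on which $|s_i-s_1|\le2\zeta$ for all $i$. Take $c$ and $U_0,\dots,U_m$ from Claim 3.11.

*The distributions.* Choose signs $e(x)$ with $s_1(x)+e(x)\in[-1,1]$, and set $a:=s_1$ and $a':=s_1+e$. In experiment $l\in\{1,\dots,m\}$, draw $\theta\in U_0$ and $\theta'\in U_l$. The data distribution is $\mu:=(\nu_A+\nu_{\theta,\theta'})/2$.

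For a model $f$, put $g:=e(f-s_1)$. By (8), every $w:T\to\mathbb R$ satisfies
$$\Gamma_f(w):=\mathbb E_{\nu_{\theta,\theta'}}[(f-y)ew]=\langle gw\rangle+\tfrac12\langle(\theta+\theta')gw\rangle-\tfrac12\langle(1+\theta')w\rangle.\tag{11}$$

*The distinguishers.* Consider the following functions on $A\cup T$:

- for each $u\in U_0$, the function equal to $0$ on $A$ and $Keu$ on $T$;
- for each $i\ge1$ and $u\in U_i$, the function equal to $v_i$ on $A$ and $e(2-4/m+4u)$ on $T$.

Multiply them all by $2\gamma$, where $\gamma>0$ is small and independent of $d$. By Claim 3.10(2), they extend to a weakening $B'$. For the two kinds, $\mathbb E_\mu[(f-y)b]/\gamma$ equals, respectively,
$$K\,\Gamma_f(u)\qquad\text{and}\qquad2\lambda_i(f)-\tfrac2m+\big(2-\tfrac4m\big)\Gamma_f(1)+4\,\Gamma_f(u).\tag{12}$$

*The benchmark.* In experiment $l$, take $f=s_l$, so $|g|\le2\zeta$. By (11), $\Gamma_f(1)$ is within $2\zeta$ of $-\frac12$. For each codeword $u$, $\Gamma_f(u)$ is within $3\zeta$ of $-\frac12\mathbf 1[u=\theta']$.

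The first expression in (12) is therefore at most $1$ in absolute value. The second is within $16\zeta$ of
$$2\cdot\mathbf 1[i=l]-1-2\cdot\mathbf 1[u=\theta'].$$
This number is $\pm1$, because $u=\theta'$ forces $i=l$. Hence $\mathsf{err}_{B'}(s_l)\le\gamma(1+16\zeta)$.

*The learner.* Take $\varepsilon:=\min\{\gamma\zeta,\zeta^2/4\}$, and suppose a learner uses at most $cN$ examples. In experiment $l$, with probability at least $1-1/(2m)$, its output satisfies both $\mathsf{err}_{B'}(f)\le\gamma(\alpha+O(\zeta))$ and (9) with $\Lambda=2$. On this event, (11) gives
$$\Gamma_f(\theta)=\tfrac12\langle g\rangle+O(\zeta),\qquad\Gamma_f(1)=\langle g\rangle-\tfrac12+O(\zeta),\qquad\Gamma_f(\theta')=\tfrac12\langle g\rangle-\tfrac12+O(\zeta).$$
The first kind of distinguisher, with $u=\theta$, forces $|\langle g\rangle|=O(1/K+\zeta)$. The second kind, with $(i,u)=(l,\theta')$, then gives
$$3-2\lambda_l(f)\le\alpha+O(1/K+\zeta)<3-2/m,$$
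for our choice of $K$ and $\zeta$. Thus $\lambda_l(f)>1/m$.

The law of $f$ is the same in all $m$ experiments. By a union bound, with positive probability $\lambda_l(f)>1/m$ for every $l$. This contradicts $\sum_l\lambda_l(f)=1$. ∎

**Remark 3.1.** Let $S^\sharp$ contain every function that equals one member of $S$ on a subset of $X$ and another member on its complement. Then
$$\mathsf{dis}_\eta(S,B)\le\mathsf{fat}_\eta(S^\sharp,B)\le4\,\mathsf{dis}_\eta(S,B).$$
For the first inequality, shatter around $(s+s')/2$. For the second, the two constant sign patterns split a shattered set among four disagreement regions. So at and above the threshold, the condition in Theorem 3.1 is exactly the condition of Hu and Peale for *realizable* multiaccuracy with source class $S^\sharp$.

## 4 Sample Complexity for a Fixed Distinguisher Class

A class can be easier than its weakenings, as $B=[-1,1]^X$ shows. We now identify when realizable guarantees transfer to the agnostic setting for $B$ itself.

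**Definition 4.1.** The class $B$ is *$(\kappa,M,\varepsilon)$-stable* if, for every distribution over $X$ and every $u:X\to[-1,1]$,
$$\mathbb E\sup_{b\in B}\Big|\frac1M\sum_{i=1}^Mu(x_i)b(x_i)\Big|\le\kappa\|u\|_B+\varepsilon.$$

For example, $[-1,1]^X$ is $(1,1,0)$-stable, although it has no uniform convergence when $X$ is infinite.

**Theorem 4.1.** Let $\kappa,\alpha\ge1$ and $\varepsilon,\delta\in(0,1/2)$.

1. Suppose $B$ is $(\kappa,M,\varepsilon)$-stable. For every $S$, with $n_0:=\#\mathsf{MA}(S,B,\varepsilon/\kappa,\delta/2)$,
$$\#\mathsf{AgnMA}(S,B,1+2\kappa,13\varepsilon,\delta)=O\big(M(n_0+\log(1/\delta))/\varepsilon^2\big).$$
2. Suppose $\#\mathsf{AgnMA}(S,B,\alpha,\varepsilon,1/8)\le n$ whenever $|S|\le2$. Then $B$ is $(1+2\alpha,M,5\varepsilon)$-stable for $M:=\lceil16n^2+\varepsilon^{-2}\rceil$.

*Proof of part 1.* Let $\mathsf{opt}:=\inf_{s\in S}\mathsf{err}_B(s)$, and fix $s\in S$ with error at most $\mathsf{opt}+\varepsilon/\kappa$. Run the realizable learner on all $2^{n_0}$ binary labelings of $n_0$ random points, obtaining a list $Q$. A labeling drawn with means $s(x)$ is among them. So with probability $1-\delta/2$, some $q^*\in Q$ has error at most $\mathsf{opt}+2\varepsilon/\kappa$.

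For $q,q'\in Q$ and a fresh block of $M$ examples, choose $b\in B\cup-B$ maximizing $\hat{\mathbb E}[(q-q')b]$ to within $\varepsilon$. Make this choice without looking at the labels. For $r\in Q$, let $G_{q,q'}(r)$ be the expectation of $\hat{\mathbb E}[(r-y)b]$ over the block.

Since $b$ ignores the labels, $y$ may be replaced by $\mathbb E[y\mid x]$ in this expectation. Stability and Jensen's inequality give, respectively,
$$|G_{q,q'}(r)|\le\kappa\,\mathsf{err}_B(r)+2\varepsilon,\qquad G_{q,q'}(q)-G_{q,q'}(q')\ge\|q-q'\|_B-\varepsilon.$$

With $O(\log(|Q|/\delta)/\varepsilon^2)$ blocks, we estimate all these numbers to within $\varepsilon$, except with probability $\delta/2$. Output the $f\in Q$ minimizing the estimate of $\max_{q,q'}|G_{q,q'}(f)|$. Then $|G_{f,q^*}(f)|\le\kappa\,\mathsf{err}_B(q^*)+4\varepsilon$, and so
$$\|f-q^*\|_B\le2\kappa\,\mathsf{err}_B(q^*)+7\varepsilon.$$
By (2), $\mathsf{err}_B(f)\le(1+2\kappa)\,\mathsf{opt}+13\varepsilon$. ∎

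*Proof of part 2.* Fix a distribution $\nu$ over $X$ and $u:X\to[-1,1]$. Take $S:=\{u,-u\}$, and compute $\|u\|_B$ under $\nu$.

For $\sigma\in\{\pm1\}$ and $z\in X^M$, define $\mu_{\sigma,z}$, with binary labels, as follows. With probability $1/2$, the point $x$ is a uniform entry of $z$ and $y$ has mean $\sigma u(x)$. Otherwise $x\sim\nu$ and $y$ has mean $-\sigma u(x)$. Under $\mu_{\sigma,z}$, the hypothesis $\sigma u$ has error $\|u\|_B$.

Let $f$ be the learner's output on $n$ examples with $x\sim\nu$ and independent uniform labels. Independently draw $\tilde z\sim\nu^M$.

Fix $\sigma$. The same examples can be generated by marking each with probability $1/2$, and using label mean $\sigma u(x)$ on marked examples and $-\sigma u(x)$ on the others. Write the marked points into uniformly random distinct positions of $\tilde z$, obtaining $z$. Given $z$, the examples follow $\mu_{\sigma,z}$, except that positions of $z$ are drawn without replacement. This changes their law by at most $n^2/M\le1/16$ in total variation.

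Replacing $z$ by $\tilde z$ changes any error by at most $2n/M\le\varepsilon/2$. Hence, with probability at least $13/16$, the error of $f$ under $\mu_{\sigma,\tilde z}$ is at most $\alpha\|u\|_B+3\varepsilon/2$.

With probability greater than $1/2$, this holds for both signs. The two distributions have the same marginal, so subtracting their residuals gives
$$Z:=\sup_{b\in B}\Big|\frac1M\sum_iu(\tilde z_i)b(\tilde z_i)-\mathbb E_\nu[ub]\Big|\le2\alpha\|u\|_B+3\varepsilon.$$
Changing one entry of $\tilde z$ changes $Z$ by at most $2/M$, so $\mathrm{Var}(Z)\le1/M\le\varepsilon^2$. Chebyshev's inequality now gives $\mathbb E[Z]\le2\alpha\|u\|_B+5\varepsilon$. Adding $\|u\|_B$ proves stability. ∎
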